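# A short proof of the optimality of cross-validation in the partial linear model with functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Aneiros-Pérez and Vieu (2011) stated that, in the semi-functional partial linear model, the cross-validated bandwidth is almost surely asymptotically optimal for the average squared error. We give a short, self-contained proof, in which the linear component is treated as a perturbation of bounded rank of the kernel smoother. The main assumptions are a bandwidth grid of polynomial size, nondegenerate errors with all moments finite, and small ball probabilities of one common order, uniformly in the centre, between $n^{-1/2+\delta}$ and $n^{-\tau}$ for some $\delta,\tau>0$. No smoothness or identifiability is needed, and a polynomial rate comes out of the proof. The same argument covers local bandwidths when the local weight carries enough mass.

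**Keywords** Bandwidth selection · Cross-validation · Functional data · Linear smoother · Partial linear regression

**Mathematics Subject Classification** 62G08 · 62G20

## 1 Introduction

Kernel estimation in the partial linear model goes back to Robinson (1988) and Speckman (1988). Aneiros-Pérez and Vieu (2006) extended it to the case where the nonparametric covariate is a curve. The choice of the bandwidth was then studied by Aneiros-Pérez and Vieu (2011), called AV below. Their main result, Theorem 1, says that the cross-validated bandwidth is asymptotically as good as the best bandwidth in the grid, almost surely.

The only proof of that theorem known to us is the original one, which is a reduction to the purely nonparametric model. It uses the optimality theorem of Rachdi and Vieu (2007) and their equivalences between quadratic errors. It also uses a law of the iterated logarithm for the linear coefficients and the convergence of two Gram matrices, which rest on the uniform consistency of functional kernel estimators. Our aim is to do without all of these. The fitted values are linear in the responses, and estimating $p$ coefficients changes the smoothing matrix by a matrix of rank at most $p$. This change is too small to affect the variance. The bias never has to be evaluated. What remains is one moment inequality, elementary bounds on the kernel weights, and the expansion of two squares.

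The method belongs to a known line of work. Li (1987) and Andrews (1991) obtained optimality in probability for linear smoothers from the inequalities of Whittle (1960), under conditions on the smoothing matrices and the risks. Azadkia (2019) used quadratic forms in a similar way for nearest neighbours. The closest use of Speckman's smoothing matrix that we know is in the work of Zhang and Wang (2019) and Liu et al. (2021) on Mallows-type model averaging. Those results concern other criteria or other estimators. Here the required bounds on the matrix and on the loss are proved, almost surely, for the weighted criterion of AV.

Section 2 recalls the estimators and Sect. 3 the selection rules. Section 4 states the results and compares the hypotheses with those of AV, including the nondegeneracy that their statement leaves implicit. Section 5 contains some comments. The proofs are in the Appendix.

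## 2 The model and estimators

Let $(Y_i,\mathbf X_i,T_i)$, $i=1,\dots,n$, be independent copies of a triple $(Y,X,T)$ such that
$$
Y=r(X,T)+\varepsilon,\qquad r(\mathbf x,t)=\mathbf x^\top\boldsymbol\beta+m(t),\qquad E(\varepsilon\mid X,T)=0. \tag{1}
$$
Here $X\in\mathbb R^p$ with $p$ fixed, and $T$ takes values in a subset $\mathcal C$ of a space with a (symmetric) semi-metric $d$. The open ball with centre $t$ and radius $h$ is $\mathcal B(t,h)$. All functions are assumed measurable.

For a kernel $K$ and a bandwidth $h>0$, put
$$
w_h(t,T_j)=\frac{K(d(t,T_j)/h)}{\sum_{l=1}^nK(d(t,T_l)/h)},\qquad w_{ij}=w_h(T_i,T_j),\qquad \mathbf W=(w_{ij}).
$$
Let $\mathbf Y$ be the vector of responses and $\mathbf X$ the matrix with rows $\mathbf X_i^\top$. Let $\widehat{\boldsymbol\beta}_h$ be a least squares coefficient of $(\mathbf I-\mathbf W)\mathbf Y$ on $\widetilde{\mathbf X}=(\mathbf I-\mathbf W)\mathbf X$. The regression estimator is
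$$
\widehat r_h(\mathbf x,t)=\mathbf x^\top\widehat{\boldsymbol\beta}_h+\sum_{j=1}^nw_h(t,T_j)\bigl(Y_j-\mathbf X_j^\top\widehat{\boldsymbol\beta}_h\bigr). \tag{2}
$$
When $\widetilde{\mathbf X}$ has rank $p$, this is the estimator of AV. Otherwise any least squares solution may be used, since the criteria below do not depend on the choice.

## 3 Bandwidth selection

### 3.1 The global rule

Let $\widehat r_h^{\,i}$ be obtained from (2) by deleting the $i$-th observation from the sum and from the denominator of the weights. As in AV, $\widehat{\boldsymbol\beta}_h$ is not recomputed. For a weight function $G\ge0$, define
$$
\mathrm{ASE}(h)=\frac1n\sum_{i=1}^n\bigl(\widehat r_h(\mathbf X_i,T_i)-r(\mathbf X_i,T_i)\bigr)^2G(T_i),
$$
$$
\mathrm{CV}(h)=\frac1n\sum_{i=1}^n\bigl(Y_i-\widehat r_h^{\,i}(\mathbf X_i,T_i)\bigr)^2G(T_i).
$$
The selected bandwidth $\widehat h$ is any minimizer of $\mathrm{CV}$ over a finite nonrandom set $H_n$.

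### 3.2 The local rule

Given a curve $t$, replace $G$ by a nonrandom weight $G_{n,t}\ge0$, the same for all $h\in H_n$. This defines $\mathrm{ASE}_t$, $\mathrm{CV}_t$ and $\widehat h_t$.

## 4 Asymptotic optimality of the bandwidth selectors

### 4.1 Assumptions

**(A1)** $G$ is bounded and $E\,G(T)>0$.

**(A2)** $\operatorname{card}(H_n)=O(n^{\tau_0})$ for some $\tau_0>0$, and $\max H_n\to0$.

**(A3)** $K$ is bounded and vanishes on $[1,\infty)$. For some $\theta>0$, $K(x)\ge\theta(1-x)$ on $[0,1]$.

**(A4)** There are a positive function $\phi$ and constants $\alpha_0,\alpha_1,\alpha_2>0$ such that, for all sufficiently small $x>0$,
$$
\alpha_1\phi(x)\le P(T\in\mathcal B(t,x))\le\alpha_2\phi(x)\qquad\text{for all }t\in\mathcal C,
$$
and $\int_0^1\phi(hs)\,ds\ge\alpha_0\phi(h)$ for $h\in H_n$.

**(A5)** $E|\varepsilon|^k<\infty$ for every $k\ge1$, and $E(\varepsilon^2\mid T)\ge\sigma$ for some constant $\sigma>0$.

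**(A6)** There are $\delta,\tau,C>0$ such that $n^{-1/2+\delta}\le\phi(h)\le Cn^{-\tau}$ for all large $n$ and all $h\in H_n$.

**Remark 1** These conditions follow from the hypotheses of Theorem 1 of AV, read as explained in Remark 2 and with the rate conditions holding uniformly on $H_n$.

- (A1) comes from AV(4), and (A4) from AV(9).
- (A2) follows from AV(7) and their condition $nh^{4\alpha}\to0$.
- (A3) follows from AV(8): their kernel is Lipschitz, with $K(1)=0$ and $-K'>\theta$ on $[0,1]$.
- (A5) follows from AV(11) and AV(12).
- The upper bound in (A6) is part of AV(9). The lower bound holds for $0<\delta<2/q+b-1/2$, because AV assume $\phi(h)\ge n^{2/q+b-1}/(\log n)^2$ with $2/q+b>1/2$.

We do not use the covering condition AV(6), the smoothness condition AV(10), or the conditions AV(13)–(15) on the linear covariates. Nor do we need $n^{4\tau_0}\sup_h\phi(h)\log\log n\to0$.

**Remark 2** The statement in AV needs two conventions in order to make sense. The first is $E\,G(T)>0$, since otherwise $\mathrm{ASE}\equiv0$. The second concerns AV(9), which is the expansion
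$$
P(T\in\mathcal B(t,h))=\mathcal K_t\phi(h)+o(\phi(h)),\qquad \sup_t\mathcal K_t<\infty .
$$
We read it as holding uniformly in $t$ as the radius tends to zero, with $\inf_t\mathcal K_t>0$. Only the resulting two-sided bound in (A4) is used. This bound is also the small ball condition of Aneiros-Pérez and Vieu (2006), on whose results the original proof relies; see its restatement as (B3) in Feng et al. (2022).

Neither part of this reading can simply be dropped. Take $T$ real, $\phi(h)=h$ and $H_n=\{n^{-1/3}\}$. Suppose that $P(t_0<T<t_0+x)\sim cx^5$ as $x\downarrow0$. Consider the distances from $t_0$ to the first two observations on its right. Multiplied by $(cn)^{1/5}$, they converge jointly in law to $(E_1^{1/5},(E_1+E_2)^{1/5})$, where $E_1,E_2$ are independent standard exponential variables. So, with probability tending to one, the first of these observations has no neighbour within $n^{-1/3}$, and its leave-one-out weights are $0/0$. This happens in both of the following cases.

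- $T$ has density proportional to $(1-t^2)^4$ on $[-1,1]$, and $t_0=-1$. The remainder is uniform, but $\inf_t\mathcal K_t=0$.
- $T$ is uniform on $[-1,0]\cup\bigcup_{k\ge2}[k^{-1},k^{-1}+k^{-6}]$, and $t_0=0$. Then $\mathcal K_t$ takes two positive values, but the remainder is not uniform.

### 4.2 Asymptotic optimality

The first result is Theorem 1 of AV, with a rate.

**Theorem 1** *Assume (A1)–(A6). Almost surely, for all large $n$, $\mathrm{CV}$ is well defined and $\mathrm{ASE}$ is positive on $H_n$. For every $0<\kappa<\tau/2$,*
$$
\frac{\mathrm{ASE}(\widehat h)}{\inf_{h\in H_n}\mathrm{ASE}(h)}=1+O(n^{-\kappa})\qquad\text{a.s.}
$$

**Theorem 2** *Assume (A2)–(A6). Let each $G_{n,t}$ be bounded and not identically zero, and put $\pi_n=E\,G_{n,t}(T)/\sup G_{n,t}$. Suppose that*
$$
\max_{h\in H_n}\phi(h)=O(n^{-\tau'}\pi_n)\qquad\text{for some }\tau'>0. \tag{3}
$$
*Then the conclusions of Theorem 1 hold for $\mathrm{CV}_t$, $\mathrm{ASE}_t$ and $\widehat h_t$, with $0<\kappa<\tau'/2$.*

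**Remark 3** Condition (3) does not appear in the local theorem of AV, and we do not claim that theorem without it. Their assumption AV(5) limits the support of $G_{n,t}$ but gives no lower bound on its mass, and some such bound is needed. For example, if $T$ is uniform on $[0,1]$ and $G_{n,t}$ is the indicator of $\mathcal B(t,n^{-3})$, then almost surely $\mathrm{ASE}_t\equiv0$ for large $n$.

Here is a typical case in which (3) holds. Let $t\in\mathcal C$, $\bar h=\max H_n$ and $0<\gamma<1$. Suppose that $G_{n,t}\ge c\sup G_{n,t}$ on $\mathcal B(t,c\bar h^\gamma)$, that $n\bar h^{4\alpha}\to0$, and that $\phi(x)=x^{s+o(1)}$ as $x\to0$, where $c,\alpha,s>0$. By (A4), $\max_h\phi(h)/\pi_n\le\bar h^{s(1-\gamma)+o(1)}$. Hence any $0<\tau'<s(1-\gamma)/(4\alpha)$ will do.

## 5 Concluding remarks

The proof shows that the optimality of cross-validation does not depend on $\widehat{\boldsymbol\beta}_h$ or $\widehat r_h$ being consistent. The total loss $n\,\mathrm{ASE}(h)$ grows at least like a power of $n$, by its variance part alone. Up to small powers of $n$, the random error of the criterion is at most the square root of that loss.

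The original proof compares two cross-validation criteria relative to their own size, which is of order one; see AV(17). By itself, such a comparison is too coarse to compare minimizers when the loss tends to zero. Inequality (13) below gives the comparison on the scale of the loss.

## Appendix

### Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\phi$ for $\phi(h)$. The positive constants $c,C,C_k$ may change from line to line but do not depend on $n$, $h$ or the sample indices. A statement holds *eventually* if, almost surely, it holds for all large $n$, simultaneously for all $h\in H_n$ and all sample indices.

Adapting a notation of Erdős et al. (2013), we write $U\prec V$ if, for each $a>0$, eventually $|U|\le n^aV$. For variables $U$ indexed by $n$, $h\in H_n$ and possibly $i\le n$,
$$
E\,U^k\le C_k\,n\ \text{ for all even }k\ge4\qquad\Longrightarrow\qquad U\prec1. \tag{4}
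$$
Indeed, Markov's inequality and (A2) give $P(\max_{h,i}|U|>n^a)\le C_kn^{\tau_0+2-ak}$. This is summable for large $k$, so the Borel–Cantelli lemma applies. In particular, $\max_i\varepsilon_i^2\prec1$.

### Auxiliary results

The first lemma is a form of the inequalities of Whittle (1960). We derive it from a crude version of a martingale inequality whose sharp form is in Rio (2009).

**Lemma 1** *Let $\xi_1,\dots,\xi_n$ be independent and centred conditionally on a $\sigma$-field $\mathcal F$, with $E|\xi_j|^k\le C_k$ for all $k$. Let the vector $\mathbf v$ and the matrix $\mathbf A$ be $\mathcal F$-measurable. All these objects, except the $C_k$, may depend on $(n,h,i)$. Then*
$$
\sum_jv_j\xi_j\prec|\mathbf v|,\qquad\sum_{j\ne l}A_{jl}\xi_j\xi_l\prec\|\mathbf A\|_F .
$$

*Proof* Fix an even $k\ge4$ and work conditionally on $\mathcal F$, writing $\|\cdot\|_k$ for the conditional $L^k$ norm. Suppose that $E(D\mid U)=0$, and put $x=\|U\|_k$ and $y=\|D\|_k$. In the binomial expansion of $(U+D)^k$, the term linear in $D$ has mean zero. Hölder's inequality on the other terms gives
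$$
\|U+D\|_k^k\le x^k+2^k(x^{k-2}y^2+y^k)\le(x^2+2^ky^2)^{k/2}.
$$
By induction, martingale differences satisfy $\|\sum_lD_l\|_k^2\le2^k\sum_l\|D_l\|_k^2$.

Put $M=\max_j\|\xi_j\|_k$. Taking $D_l=v_l\xi_l$ gives the first bound below. Taking $D_l=\xi_l\sum_{j<l}(A_{jl}+A_{lj})\xi_j$, and using independence and the first bound, gives the second:
$$
\Bigl\|\sum_jv_j\xi_j\Bigr\|_k\le C_kM|\mathbf v|,\qquad
\Bigl\|\sum_{j\ne l}A_{jl}\xi_j\xi_l\Bigr\|_k\le C_kM^2\|\mathbf A\|_F .
$$
Unconditionally, $E(M^k+M^{2k})\le\sum_jE(\xi_j^k+\xi_j^{2k})\le C_kn$ by Jensen's inequality. Now apply (4) to the two sums divided by $|\mathbf v|$ and $\|\mathbf A\|_F$ respectively, with $0/0=0$. ∎

**Lemma 2** *Under (A2)–(A6), eventually*
$$
w_{ij}\le\frac C{n\phi},\qquad\sum_jw_{ij}^2\varepsilon_j^2\ge\frac c{n\phi},\qquad\|\mathbf W\|\le C .
$$

*Proof* For $t\in\mathcal C$ let $Z_t=K(d(t,T)/h)$. By (A3),
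$$
\theta\int_0^1\mathbf 1\{T\in\mathcal B(t,hs)\}\,ds\le Z_t\le C\,\mathbf 1\{T\in\mathcal B(t,h)\}.
$$
So (A4), (A5) and the Cauchy–Schwarz inequality give, for large $n$,
$$
c\phi\le EZ_t\le C\phi,\qquad
E(Z_t^2\varepsilon^2)\ge\sigma EZ_t^2\ge\frac{\sigma(EZ_t)^2}{P(T\in\mathcal B(t,h))}\ge c\phi .
$$
Put $K_{ij}=K(d(T_i,T_j)/h)$ and $N_i=\sum_jK_{ij}$. Apply Lemma 1 conditionally on $T_i$, with all $v_j=1$. It shows that $\sum_{j\ne i}K_{ij}$ and $\sum_{j\ne i}K_{ij}^2\varepsilon_j^2$ differ from their conditional means by terms $\prec\sqrt n$. Since $n\phi\ge n^{1/2+\delta}$ and $K_{ii}\le C$, eventually
$$
cn\phi\le N_i\le Cn\phi,\qquad\sum_jK_{ij}^2\varepsilon_j^2\ge cn\phi .
$$
As $w_{ij}=K_{ij}/N_i$, the first two claims follow.

The rows of $\mathbf W$ sum to one. By symmetry of $K_{ij}$, its $j$-th column sums to at most $N_j/\min_iN_i\le C$. Jensen's inequality then gives $|\mathbf W\mathbf x|^2\le\sum_{i,j}w_{ij}x_j^2\le C|\mathbf x|^2$ for all $\mathbf x\in\mathbb R^n$. ∎

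### Proof of Theorem 1

Rescale $G$ so that $0\le G\le1$. Put $G_i=G(T_i)$ and $\mathbf G=\operatorname{diag}(G_i)$. Lemma 1 gives $\sum_iG_i-nE\,G(T)\prec\sqrt n$. By (A1) and (A6), eventually
$$
\nu:=\frac1{n\phi}\sum_iG_i\ge cn^\tau. \tag{5}
$$
In the rest of this proof, inequalities are meant to hold eventually. Lemma 1 is used with $\xi_j=\varepsilon_j$ and with $\mathcal F$ generated by $(\mathbf X_i,T_i)_{i\le n}$.

*Step 1: the linear component has bounded rank.* Let $\mathbf P$ be the orthogonal projection onto the column space of $\widetilde{\mathbf X}$, and put $\mathbf z=\mathbf Y-\mathbf X\widehat{\boldsymbol\beta}_h$. By (2) and the definition of $\widehat{\boldsymbol\beta}_h$, the residuals $Y_i-\widehat r_h(\mathbf X_i,T_i)$ form the vector
$$
(\mathbf I-\mathbf W)\mathbf z=(\mathbf I-\mathbf P)(\mathbf I-\mathbf W)\mathbf Y. \tag{6}
$$
The fitted values are therefore $\mathbf S\mathbf Y$, where
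$$
\mathbf S=\mathbf W+\mathbf Q,\qquad\mathbf Q=\mathbf P(\mathbf I-\mathbf W).
$$
We have $\|\mathbf P\|_F^2\le p$ and $\mathbf Q=\mathbf P\mathbf Q$. Lemma 2 and the Cauchy–Schwarz inequality give
$$
\|\mathbf S\|\le C,\qquad\|\mathbf Q\|_F\le C,\qquad\sum_i|Q_{ii}|\le\|\mathbf P\|_F\|\mathbf Q\|_F\le C. \tag{7}
$$

Let $\mathbf r=(r(\mathbf X_i,T_i))_{i\le n}$, and define
$$
\mathbf b=\mathbf S\mathbf r-\mathbf r,\qquad
\mathbf u=\mathbf b+\mathbf S\boldsymbol\varepsilon,\qquad
L=\mathbf u^\top\mathbf G\mathbf u,\qquad
\rho=\mathbf b^\top\mathbf G\mathbf b+\nu .
$$
Thus $\mathbf u$ is the vector of estimation errors and $L=n\,\mathrm{ASE}(h)$. Note that $\mathbf b$, $\mathbf S$ and $\mathbf G$ are $\mathcal F$-measurable. By Lemma 2, $\|\mathbf G\mathbf W\|_F^2\le\sum_iG_i\max_jw_{ij}\le C\nu$. With (5) and (7), this yields
$$
|\mathbf G\mathbf b|+\|\mathbf G\mathbf S\|_F\le C\sqrt\rho. \tag{8}
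$$

*Step 2: a lower bound for the loss.* Expand
$$
L=\mathbf b^\top\mathbf G\mathbf b+2(\mathbf S^\top\mathbf G\mathbf b)^\top\boldsymbol\varepsilon+\sum_{j\ne l}(\mathbf S^\top\mathbf G\mathbf S)_{jl}\,\varepsilon_j\varepsilon_l+\sum_{i,j}G_iS_{ij}^2\varepsilon_j^2 .
$$
The two middle terms are $\prec\sqrt\rho$, by Lemma 1, (7) and (8). Since $S_{ij}^2\ge\frac12w_{ij}^2-Q_{ij}^2$, Lemma 2 and (7) show that the last term is at least $c\nu-C\max_j\varepsilon_j^2$. Hence $L\ge c\rho-n^a\sqrt\rho$ for each $a>0$. Taking $a<\tau/2$ and using (5), we obtain
$$
L\ge c\rho,\qquad\rho\ge cn^\tau. \tag{9}
$$

*Step 3: expansion of the criterion.* By Lemma 2 and (A6), $w_{ii}\le Cn^{-1/2}<1$, so the leave-one-out weights are well defined. They equal $w_{ij}/(1-w_{ii})$ for $j\ne i$. With (6), this gives the familiar leave-one-out identity (compare Craven and Wahba 1979):
$$
Y_i-\widehat r_h^{\,i}(\mathbf X_i,T_i)
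=z_i-\sum_{j\ne i}\frac{w_{ij}z_j}{1-w_{ii}}
=\frac{((\mathbf I-\mathbf W)\mathbf z)_i}{1-w_{ii}}
=\frac{\varepsilon_i-u_i}{1-w_{ii}}. \tag{10}
$$
Put $\lambda_i=G_i/(1-w_{ii})^2$, with $\lambda_i=0$ if $w_{ii}=1$. Then $\lambda_i$ is $\mathcal F$-measurable, and
$$
|\lambda_i-G_i|\le Cn^{-1/2}G_i. \tag{11}
$$
By (10),
$$
n\,\mathrm{CV}(h)-\sum_iG_i\varepsilon_i^2=\sum_i\lambda_i\bigl\{u_i^2-2\varepsilon_iu_i+(2w_{ii}-w_{ii}^2)\varepsilon_i^2\bigr\}.
$$
In the cross term, substitute $u_i=b_i+\sum_{j\ne i}S_{ij}\varepsilon_j+(w_{ii}+Q_{ii})\varepsilon_i$. The terms $2w_{ii}\varepsilon_i^2$ cancel, leaving
$$
n\,\mathrm{CV}(h)-\sum_iG_i\varepsilon_i^2=\sum_i\lambda_iu_i^2-R, \tag{12}
$$
where
$$
R=2\sum_i\lambda_ib_i\varepsilon_i+2\sum_{i\ne j}\lambda_iS_{ij}\varepsilon_i\varepsilon_j+\sum_i\lambda_i(2Q_{ii}+w_{ii}^2)\varepsilon_i^2 .
$$
The first two sums in $R$ are $\prec\sqrt\rho$, by Lemma 1, (8) and (11). The third is at most $C\max_i\varepsilon_i^2\prec1$ in absolute value, by (7) and $\sum_iw_{ii}^2\le C$. So $R\prec\sqrt\rho$, and (9) gives $R\prec n^{-\tau/2}L$.

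*Step 4: conclusion.* By (11), $|\sum_i\lambda_iu_i^2-L|\le Cn^{-1/2}L$. Also $\tau<1/2$, by (A6). Put $A_n=n^{-1}\sum_iG_i\varepsilon_i^2$, which does not depend on $h$. For $0<\kappa<\tau/2$, (12) now gives
$$
|\mathrm{CV}(h)-A_n-\mathrm{ASE}(h)|\le n^{-\kappa}\,\mathrm{ASE}(h)\qquad\text{for all }h\in H_n. \tag{13}
$$
Hence, for every $h\in H_n$,
$$
(1-n^{-\kappa})\,\mathrm{ASE}(\widehat h)\le\mathrm{CV}(\widehat h)-A_n\le\mathrm{CV}(h)-A_n\le(1+n^{-\kappa})\,\mathrm{ASE}(h).
$$
Since $\mathrm{ASE}>0$ on $H_n$ by (9), minimizing over $h$ proves the theorem. ∎

### Proof of Theorem 2

Rescale so that $\sup G_{n,t}=1$, and put $G_i=G_{n,t}(T_i)$. By (3), (A6) and $\pi_n\le1$, we have $n\pi_n\ge cn^{1/2+\delta}$ and $\tau'<1/2$. Lemma 1 gives $\sum_iG_i-n\pi_n\prec\sqrt n$, so eventually $\sum_iG_i\ge n\pi_n/2$. By (3), inequality (5) then holds with $\tau'$ in place of $\tau$.

Apart from (5), Steps 1–4 use only that the $G_i$ are $\mathcal F$-measurable, lie in $[0,1]$ and do not depend on $h$. They therefore apply with $\tau'$ in place of $\tau$. ∎
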